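# Maximum Likelihood Shrinkage Priors in the Sparse Normal Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse normal means problem, a scale mixture of normals gives posterior contraction at the minimax rate if the prior on the local variance meets conditions that depend on the unknown sparsity. We ask whether the likelihood finds such a prior by itself, when the mixing distribution is estimated by nonparametric maximum likelihood as in adaptive shrinkage. Suppose that at most $p_n$ of the $n$ means are nonzero, with $\log n\ll p_n\ll n$. We show that the resulting posterior mean attains the minimax risk $2p_n\log(n/p_n)$, including the constant. The posterior itself is far from optimal. For $p_n$ between a power of $\log n$ and $n^{1-\delta}$, its worst-case squared radius is $\sqrt{np_n}$, up to logarithmic factors. If positive variances below a floor $v_n\le\log n$ are excluded from the fit, this radius becomes $p_n(n/p_n)^{1/(1+\max\{v_n,1\})}$, again up to logarithmic factors. The minimax contraction rate is restored if and only if the floor is of order $\log n$.

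## 1. Introduction

The sparse normal means problem concerns a vector $X^n=(X_1,\dots,X_n)$ of observations
$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors, where at most $p_n=o(n)$ of the means differ from zero. Under squared $\ell_2$-loss the minimax risk is $(2+o(1))p_n\log(n/p_n)$ [2]. A Bayesian procedure can be held to this benchmark in two ways. Its posterior mean should attain it, and its posterior should concentrate on a ball of this squared radius, since otherwise credible sets are needlessly wide.

Many priors for this problem are scale mixtures of normals. Van der Pas, Salomond and Schmidt-Hieber [9] treated the mixing distribution $\pi$ as a free parameter and gave conditions on $\pi$ under which both the mean and the posterior attain the minimax rate. These conditions involve $p_n$. For practical use, they suggest estimating the sparsity and then choosing $\pi$ on the boundary of the conditions.

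Once $\pi$ is a free parameter, there is a more direct option: maximize the marginal likelihood over all $\pi$. Apart from a grid and a penalty, this is the normal mixture version of the adaptive shrinkage method of Stephens [8]; see also [12]. Does the likelihood select a prior with the properties that [9] asks for? We are not aware of any frequentist result for this procedure over nearly black vectors.

Earlier work covers families that are much smaller or much larger. Johnstone and Silverman [5] estimated the weight in a spike-and-slab prior and obtained point estimators with the minimax rate. Castillo and Mismer [1] showed that the corresponding posterior has the optimal rate for a Cauchy slab. For a Laplace slab, they found that its second moment can be too large by a factor $\exp\sqrt{\log(n/p_n)}$. For the horseshoe with an estimated global scale, contraction at the rate $p_n\log n$ is proved in [10]. Sharp or nearly sharp constants are known for particular one-parameter families, with known sparsity [3] or with a hyperprior [7, 11]. In all these papers the shape of the tail is fixed in advance.

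At the other extreme, Jiang and Zhang [4] maximized the likelihood over all distributions for $\theta_i$ and proved sharp adaptive minimaxity of the posterior mean over a range of $\ell_r$-balls. Their analysis uses that the average density of the observations belongs to the model. For scale mixtures this fails, and the misspecification turns out to determine the behaviour of the posterior.

We obtain three results. First, the posterior mean is adaptive and attains the minimax constant, without any bound on the signals. Second, the posterior misses the minimax rate by a polynomial factor, whose exponent we determine. Third, we determine how this exponent changes when small positive variances are excluded, and how large the excluded range must be to remove the loss.

Section 2 states the results and Section 3 specializes them to three procedures. Section 4 contains a discussion. The proofs are in Appendix A.

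*Notation.* We write $\ell_0[p_n]$ for the set of vectors in $\mathbb R^n$ with at most $p_n$ nonzero entries, $\|\cdot\|$ for the Euclidean norm, and $\wedge,\vee$ for minimum and maximum. The standard normal density is $\phi$, and $\bar F(t)=P(|\varepsilon_1|>t)$. Inequalities up to a constant factor are denoted by $\lesssim$ and $\gtrsim$.

## 2. Main results

For a probability measure $\pi$ on $[0,\infty)$, consider the prior under which, independently for $i=1,\dots,n$,
$$\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\pi. \tag{1}$$
Each observation then has marginal density $f_\pi(x)=\int(1+u)^{-1/2}\phi(x/\sqrt{1+u})\,\pi(du)$. Given a *floor* $v_n\ge0$, let $\widehat\pi$ be any measurable choice of a maximizer of
$$\sum_{i=1}^n\log f_\pi(X_i)\quad\text{over all probability measures }\pi\text{ on }\{0\}\cup[v_n,\infty). \tag{2}$$
The choice $v_n=0$ imposes no restriction. We denote the posterior under (1) with $\pi=\widehat\pi$ by $\widehat\Pi(\cdot\mid X^n)$, and its mean by $\widehat\theta$. The mean has the form $\widehat\theta_i=X_im(X_i)$, with a shrinkage weight $m(x)\in[0,1]$.

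We use two conditions, the first for the upper bounds and the second for the lower bounds.

**Condition I.** We have $p_n=o(n)$, $p_n/\log n\to\infty$ and $\log(1+v_n)=o(\log(n/p_n))$.

**Condition II.** For some $\delta>0$, we have $(\log n)^{22}\le p_n\le n^{1-\delta}$ and $v_n\le\log n$.

Condition II implies Condition I. Neither condition concerns the shape of $\widehat\pi$ or the size of the signals. The powers of $\log n$ in Condition II and in Theorem 2.2 have not been optimized.

**Theorem 2.1.** *Let $X^n\sim\mathcal N(\theta_0,I_n)$. Under Condition I,*
$$\sup_{\theta_0\in\ell_0[p_n]}\mathbb E_{\theta_0}\|\widehat\theta-\theta_0\|^2=(2+o(1))\,p_n\log(n/p_n). \tag{3}$$
*Moreover, the maximal posterior risk*
$$\mathcal R_n=\sup_{\theta_0\in\ell_0[p_n]}\mathbb E_{\theta_0}\int\|\theta-\theta_0\|^2\,\widehat\Pi(d\theta\mid X^n)$$
*satisfies both*
$$\mathcal R_n\lesssim\sqrt{np_n}\qquad\text{and}\qquad \mathcal R_n\lesssim p_n\log\frac n{p_n}\,\Big(\frac n{p_n}\Big)^{\frac1{1+v_n}}\Big(1+\sqrt{\frac{\log(n/p_n)}{1+v_n}}\Big). \tag{4}$$

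In [9], the nonzero means are handled by a lower bound on the tail of $\pi$. No such bound is available here, since $\widehat\pi$ can be taken to have finite support [6]. Its role is taken by a deterministic inequality, Lemma A.1, which expresses that dilating the fitted density cannot increase the likelihood. This inequality produces the constant 2. The zero means contribute only $o(p_n\log(n/p_n))$ to (3).

### 2.1. Necessary conditions

For small floors, the bounds in (4) are much larger than the minimax rate. The next result shows that their powers of $n/p_n$ cannot be improved.

**Theorem 2.2.** *Let $X^n\sim\mathcal N(\theta_0,I_n)$ and assume Condition II.*

*(a) There is a sequence of vectors $\theta_0\in\ell_0[p_n]$ such that*
$$\mathbb E_{\theta_0}\widehat\Pi\Big(\theta:\|\theta-\theta_0\|^2\le\frac{p_n}{(\log n)^{21}}\Big(\frac n{p_n}\Big)^{\frac1{1+(v_n\vee1)}}\ \Big|\ X^n\Big)\to0.$$

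*(b) If $v_n=o(\log n)$, there are $\theta_0\in\ell_0[p_n]$ and $M_n\to\infty$ such that*
$$\mathbb E_{\theta_0}\widehat\Pi\big(\theta:\|\theta-\theta_0\|^2\le M_np_n\log(n/p_n)\mid X^n\big)\to0.$$

These statements concern almost all of the posterior mass, so the loss is not an effect of the tails on a second moment. By (3), the posterior mean remains within the minimax distance of $\theta_0$. Whenever the lower bounds are of larger order than this distance, they therefore also apply to credible balls centered at $\widehat\theta$.

We say that the posterior *contracts at the minimax rate* if, for every $M_n\to\infty$, the expected posterior probability of $\|\theta-\theta_0\|^2>M_np_n\log(n/p_n)$ tends to zero uniformly over $\ell_0[p_n]$.

**Corollary 2.3.** *Under Condition II, the posterior contracts at the minimax rate if and only if $\liminf_n v_n/\log n>0$.*

Indeed, sufficiency follows from (4) and Markov's inequality. Necessity follows from Theorem 2.2(b) along a subsequence.

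The failure can be traced to one of the conditions of [9]. With $b_n=\sqrt{\log(n/p_n)}$, put
$$V(\pi)=\int\Big(u\wedge\frac{b_n^3}{\sqrt u}\Big)\pi(du).$$
Condition 3 of [9] implies $nV(\pi)\lesssim p_n\log(n/p_n)$. We show that the squared posterior radius is at least of order $nV(\widehat\pi)$, and that the likelihood can force $V(\widehat\pi)$ to be large.

The vector in (a) has two nonzero values. Half of the signals are far out, and they fix a wide component of $\widehat\pi$. A smaller group lies just below the point where this component overtakes the noise density. We choose the size of the second group so that the likelihood demands a further component, but rejects any whose variance is noticeably larger than $v_n\vee1$. So narrow a component needs a large weight to have any effect near that point. This weight then inflates the posterior for all the zero means. The vector in (b) has all its signals near the detection threshold, which is in the spirit of the counterexample in [1].

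## 3. Examples

### 3.1. Unrestricted adaptive shrinkage

Let $v_n=0$. The posterior mean has no tuning parameter and is asymptotically minimax whenever $\log n\ll p_n\ll n$. Under Condition II,
$$\frac{\sqrt{np_n}}{(\log n)^{21}}\lesssim\mathcal R_n\lesssim\sqrt{np_n}.$$
For $p_n\asymp n^{1/2}$, the mean has maximal risk of order $n^{1/2}\log n$, whereas $\mathcal R_n=n^{3/4+o(1)}$. Lemma A.5 also shows that the estimated number of nonzero means, $n\widehat\pi((0,\infty))$, can reach $\sqrt{np_n}$ up to logarithmic factors.

### 3.2. A fixed floor

Let $v_n=v$. Under Condition II, the order of $\mathcal R_n$ is, up to logarithmic factors,
$$\sqrt{np_n}\quad\text{if }v\le1,\qquad\qquad n^{\frac1{1+v}}\,p_n^{\frac v{1+v}}\quad\text{if }v\ge1.$$
Excluding variances smaller than the noise variance thus leaves the exponent unchanged. Every fixed floor leaves a polynomial loss.

### 3.3. A logarithmic floor

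Let $v_n=\log n$. Condition I holds if $p_n\gg\log n$ and $\log(n/p_n)\gg\log\log n$. Throughout this range, the posterior mean attains the minimax constant and the posterior contracts at the minimax rate. The procedure requires neither the sparsity level nor a choice of tail.

## 4. Discussion

Maximum likelihood over scale mixtures adapts to the sparsity and to the size of the signals well enough for optimal point estimation. It does not control the weight on variances of order one. Such a component, with weight $w$, costs roughly $nw^2$ in log-likelihood on the zero means and about as much in the risk of the posterior mean. It adds $nw$ to the posterior variance. The signals can pay a cost of order $p_n$, which explains the rate $\sqrt{np_n}$. That small variances can spoil contraction was observed for a fixed prior in [9]. Our results show that the likelihood can be led to put weight on them.

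We have not determined the logarithmic factors in Section 3.1, nor treated $p_n\lesssim\log n$. The grid and the penalty used in software are not covered. Our results concern the size of credible balls and make no claim about their coverage.

## Appendix A: Proofs

We first prove the two theorems and then state and prove the lemmas on which they rest. As in [9], zero and nonzero means are treated separately.

Write $p=p_n$, $v=v_n$, $b=b_n$, $q=p/n=e^{-b^2}$ and $\lambda=\sqrt2\,b$. Throughout, $n$ is large and bounds are uniform in $\theta_0$. The letters $c,C$ denote positive constants. Fix a set $S$ of exactly $p$ indices that contains the support of $\theta_0$, and let $n_0=n-p$.

We reparametrize the variance $u$ by $\kappa=1/(1+u)$, write $z=1-\kappa$, and also view $\widehat\pi$ as a law of $\kappa$. Call $\kappa$ *admissible* if $\kappa=1$ or $0<\kappa\le1/(1+v)$. Define
$$\phi_\kappa(x)=\sqrt\kappa\,\phi(\sqrt\kappa\,x),\qquad L_\kappa(x)=\frac{\phi_\kappa(x)}{\phi(x)}=\sqrt\kappa\,e^{zx^2/2},\qquad R=\int L_\kappa\,d\widehat\pi .$$
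Under the posterior the coordinates are independent. The $i$th value of $\kappa$ has law $L_\kappa(X_i)\,d\widehat\pi/R(X_i)$, and given $\kappa$ we have $\theta_i\sim\mathcal N(zX_i,z)$. Hence $m=\int zL_\kappa\,d\widehat\pi/R$. Differentiation gives, for $x\ge0$,
$$R'(x)/R(x)=xm(x),\qquad 0\le m'(x)=x\operatorname{Var}(z\mid x)\le xm(x).$$

A maximizer in (2) exists by compactness: add the point $\kappa=0$ with $\phi_0=0$, and note that a maximizer puts no mass there. The first order conditions (cf. [6]) are
$$\sum_{i=1}^n\frac{L_\kappa(X_i)}{R(X_i)}\le n\quad\text{for all admissible }\kappa,\quad\text{with equality for }\widehat\pi\text{-almost all }\kappa. \tag{5}$$
The inequality follows by differentiating the log-likelihood in the direction of a point mass. The equality follows because the left side has $\widehat\pi$-integral $n$.

We write $\langle h\rangle=\int h\phi$, where $\widehat\pi$ is held fixed if $h$ depends on it. Since $\langle R\rangle=1$,
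$$\Delta:=\langle1/R\rangle-1=\langle(R-1)^2/R\rangle.$$
Let $t_n=\sqrt{8\log n}$, and define
$$N(t)=\#\{i\notin S:|X_i|>t\}-n_0\bar F(t),\qquad \Xi=1+\int_0^{t_n}\frac{tN(t)^2}{n_0\bar F(t)}\,dt,$$
$$\Omega=\Big\{\max_i|\varepsilon_i|\le t_n,\ \ \sum_{i\notin S}e^{-X_i^2/2}\ge \frac n2\Big\},\qquad\Omega'=\Omega\cap\{\Xi\le p\}.$$
Then $\mathbb E\,\Xi\le1+4\log n=o(p)$. As $\mathbb Ee^{-\varepsilon_1^2/2}=2^{-1/2}$, Hoeffding's inequality and a union bound give $P(\Omega^c)\lesssim n^{-3}$. In particular, $P(\Omega')\to1$.

**Proof of Theorem 2.1.** Lemma A.1 with $s^{-2}=(1+v)\vee b^2$ gives
$$\sum_{i\in S}X_i^2(1-m(X_i))\le B,\qquad\text{for a deterministic }B=(2+o(1))pb^2.$$
Since $(1-m)^2\le1-m$, Minkowski's inequality bounds the risk of $\widehat\theta$ on $S$ by $(\sqrt B+\sqrt p)^2$. The posterior expectation of $(\theta_i-X_i)^2$ is at most $1+X_i^2(1-m(X_i))$. Hence $S$ contributes $O(pb^2)$ to $\mathcal R_n$, which is within both bounds in (4).

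For the zero means, splitting at $|X_i|=2b$ yields
$$\mathbb E\sum_{i\notin S}(1+X_i^2)m(X_i)^j\le(1+4b^2)\,\mathbb E\sum_{i\notin S}m(X_i)^j+o(p),\qquad j=1,2. \tag{6}$$
By Lemma A.3, this is $o(pb^2)$ for $j=2$. This proves the upper bound in (3). The lower bound is the minimax risk from [2].

The posterior expectation of $\theta_i^2$ is at most $(1+X_i^2)m(X_i)$. By Cauchy–Schwarz and Lemma A.3, the expected sum of these terms over $i\notin S$ is $O(\sqrt{np})$. This gives the first bound in (4).

For the second, let $w=\widehat\pi(\kappa<1)$. We have $R\le2+4(R-1)^2/R$ and $\bar F(\lambda)\le q$. On $\Omega$, Lemma A.2(iv) therefore gives
$$w\,\bar F\big(\lambda/\sqrt{1+v}\big)\le\langle R\,\mathbf 1_{\{|x|>\lambda\}}\rangle\le2q+4\Delta\lesssim(p+\Xi)/n.$$
By Lemma A.2(i), $\langle m\rangle\le2w$. Parts (ii) and (iv) then give $\sum_{i\notin S}m(X_i)\lesssim nw+p+\Xi$ on $\Omega$. Off $\Omega$ the sum is at most $n$. Now use (6) with $j=1$ and $\bar F(t)\gtrsim e^{-t^2/2}/(1+t)$. ∎

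**Proof of Theorem 2.2.** For (a), take $\theta_0$ from Lemma A.5. With probability tending to one,
$$nV(\widehat\pi)\gtrsim b^{-41}p\,(n/p)^{1/(1+(v\vee1))}.$$
As $b^2\le\log n$ and $p\ge(\log n)^{22}$, the right side is of larger order than both $b^2$ and the radius in (a). Lemma A.4 gives the claim. Part (b) follows in the same way from Lemma A.6, with $M_n=\sqrt\omega$. ∎

The first lemma holds for every value of $X^n$.

**Lemma A.1.** *If $0<s<1$ and $s^2\le1/(1+v)$, then for any set $S$ of $p$ indices,*
$$\sum_{i\in S}X_i^2(1-m(X_i))\le\frac{2p}{1-s^2}\log\frac n{ps}.$$

*Proof.* For every $\kappa\in(0,1]$, the value $s^2\kappa$ is admissible and $L_{s^2\kappa}(x)=sL_\kappa(x)e^{(1-s^2)\kappa x^2/2}$. Apply (5) at $s^2\kappa$ and integrate over $\kappa$ with respect to $\widehat\pi$:
$$\sum_{i=1}^n\int e^{(1-s^2)\kappa X_i^2/2}\,\frac{L_\kappa(X_i)}{R(X_i)}\,d\widehat\pi\le\frac ns.$$
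Discard the terms with $i\notin S$ and divide by $p$. The posterior mean of $\kappa$ is $1-m(X_i)$, so Jensen's inequality gives the result. ∎

Next we turn to the zero means. For a Borel set $I\subset(0,1]$, put
$$A_I=\int_I(L_\kappa-L_\kappa(0))\,d\widehat\pi,\qquad m_I=\frac1R\int_IzL_\kappa\,d\widehat\pi,\qquad C_I=\langle A_I\rangle\langle1/R\rangle-\langle A_I/R\rangle.$$
For $I=(0,1]$, these are $A:=R-R(0)$, $m$ and $\Delta$.

**Lemma A.2.** *On $\Omega$, the following hold with absolute constants.*

*(i) $1/2\le R(0)\le1$.*

*(ii) If $h$ is even and continuously differentiable, with $|h'(t)|\le3tm(t)$ for $t\ge0$, then*
$$\Big|\sum_{i\notin S}h(X_i)-n_0\langle h\rangle\Big|\lesssim\sqrt{n\Xi\langle m^2\rangle}+1.$$
*The function $h$ may depend on the data.*

*(iii) $\langle A_I^2/R\rangle+\langle m_I^2\rangle\lesssim C_I$ for every $I$.*

*(iv) $n\langle m^2\rangle\lesssim n\Delta\lesssim p+\Xi$, and $A(t)\wedge A(t)^2\lesssim\Delta/\bar F(t)$ for all $t\ge0$.*

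*Proof.* (i) Clearly $R(0)\le1$. Since $R(x)\le R(0)e^{x^2/2}$, inequality (5) at $\kappa=1$ gives $nR(0)\ge\sum_ie^{-X_i^2/2}\ge n/2$.

(ii) The difference equals $\int_0^\infty h'(t)N(t)\,dt$. For $t>t_n$ we have $N(t)=-n_0\bar F(t)$, and this range contributes $O(1)$. On $[0,t_n]$, apply Cauchy–Schwarz and $t\bar F(t)\le2\phi(t)$.

(iii) Both $A_I$ and $R-A_I$ are nondecreasing in $|x|$. For independent standard normal $Y,Y'$, it follows that
$$C_I=\frac12\mathbb E\frac{(A_I(Y)-A_I(Y'))(R(Y)-R(Y'))}{R(Y)R(Y')}\ge\frac12\mathbb E\frac{(A_I(Y)-A_I(Y'))^2}{R(Y)R(Y')}.$$
Restrict the expectation to $|Y'|\le1/2$ and $|Y|\ge1$. There $R(Y')\le e^{1/8}$. Also $A_I(Y')\le A_I(Y)/4$, because $A_I$ is convex in $x^2$ and vanishes at zero. Hence $\langle\mathbf 1_{\{|x|\ge1\}}A_I^2/R\rangle\lesssim C_I$, and in particular $A_I(1)^2\lesssim C_I$.

For $|x|\ge1$ we have $1-e^{-zx^2/2}\ge z/3$, so that $m_I\le3A_I/R$. For $|x|\le1$ we have $A_I\le A_I(1)$ and $m_I\le6A_I(1)$. Together with $R\ge1/2$, this proves (iii).

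(iv) By (iii), $\langle m^2\rangle\lesssim\Delta$. Inequality (5) at $\kappa=1$ gives $\sum_{i\notin S}(1/R(X_i)-1)\le p$. By (ii) with $h=1/R$,
$$n_0\Delta\le p+C\sqrt{n\Xi\Delta}+C,$$
and so $n\Delta\lesssim p+\Xi$. The last claim follows from (iii), the monotonicity of $A$, and $A^2/R\ge(A\wedge A^2)/2$. ∎

Lemma A.2 already gives the minimax rate for $\widehat\theta$. The constant requires the following refinement.

**Lemma A.3.** *Under Condition I, $\mathbb E\sum_{i\notin S}m(X_i)^2=o(p)$.*

*Proof.* On $\Omega$, Lemma A.2(ii) with $h=m^2$ bounds the sum by a multiple of $n\langle m^2\rangle+\Xi$. On $\Omega\setminus\Omega'$ this is $O(\Xi)$, and off $\Omega$ the sum is at most $n$. It thus suffices to prove $\mathbb E[\mathbf 1_{\Omega'}\langle m^2\rangle]=o(q)$.

We work on $\Omega'$, where $\Delta\lesssim q$. Fix $\eta\in(0,1/4)$, and write $m=m_I+m_J$ with $I=(0,\eta)$ and $J=[\eta,1]$. The constants in $\lesssim$ do not depend on $\eta$.

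*Bound for $m_I$.* We may assume $\widehat\pi(I)>0$. Let $R_I=\int_IL_\kappa\,d\widehat\pi$, and define $t>0$ by $R_I(t)=2$. Then $A(t)\ge1$, so Lemma A.2(iv) gives $\bar F(t)\lesssim q$ and hence $t\ge b$.

We have $m_I\le1\wedge2R_I$, and $R_I(x)\le2e^{-3(t^2-x^2)/8}$ for $|x|\le t$. Therefore
$$\langle m_I^2\rangle\lesssim\phi(t)\int_0^te^{-(t^2-x^2)/4}\,dx+\bar F(t)\lesssim\frac{\phi(t)}t.$$
For $x\ge t$, we have $(R-1)^2/R\ge R/4$ and $R(x)\phi(x)\ge2\phi(t)e^{-\eta(x^2-t^2)/2}$. Integration over $[t,t+1/(\eta t)]$ shows that $\Delta\gtrsim\phi(t)/(\eta t)$. Thus $\langle m_I^2\rangle\lesssim\eta\Delta\lesssim\eta q$.

*Bound for $m_J$.* We may assume $1/(1+v)\ge\eta$, as otherwise $m_J=0$. Let
$$h=\frac{A_J-\langle A_J\rangle}R=\frac1R\int_J(L_\kappa-1)\,d\widehat\pi.$$
By (5), $\sum_{i=1}^nh(X_i)\ge0$. Furthermore, $\langle h\rangle=-C_J$ and $|h|\le2$. Since $0\le A_J'\le R'$ on $[0,\infty)$, we have $|h'(t)|\le3tm(t)$. Lemma A.2 yields
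$$n\langle m_J^2\rangle\lesssim n_0C_J\lesssim\sum_{i\in S}\frac{A_J(X_i)}{R(X_i)}+\sqrt{p\,\Xi}. \tag{7}$$
The last term has expectation $o(p)$. We split the sum into three parts.

First, $\bar F(\lambda-\eta)/q\to\infty$, so $A(\lambda-\eta)=o(1)$ by Lemma A.2(iv). The terms with $|X_i|\le\lambda-\eta$ therefore sum to $o(p)$.

Second, every term is at most one. The expected number of $i\in S$ with $\big||X_i|-\lambda\big|<\eta$ is at most $2\eta p$.

Third, let $|x|\ge\lambda+\eta$. By Lemma A.2(iv), $A_J(\lambda)\lesssim\lambda$. Since $A_J(x)\phi(x)=\int_J\phi_\kappa(x)(1-e^{-zx^2/2})\,d\widehat\pi$,
$$A_J(x)\phi(x)\le A_J(\lambda)\phi(\lambda)\,\frac{x^2}{\lambda^2}\,e^{-\eta(x^2-\lambda^2)/2}.$$
The value $\kappa'=\lambda^{-2}$ is admissible. Uniformly in such $x$,
$$\frac{A_J(x)}{L_{\kappa'}(x)}\lesssim q\,x^2\exp\Big(-\frac{\eta(x^2-\lambda^2)}2+\frac{x^2}{2\lambda^2}\Big)=o(q).$$
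By (5) at $\kappa'$, these terms sum to $o(nq)=o(p)$.

Altogether, $\mathbb E[\mathbf 1_{\Omega'}\langle m^2\rangle]\lesssim\eta q+o(q)$. Since $\eta$ is arbitrary, the lemma follows. ∎

The remaining lemmas give the lower bounds.

**Lemma A.4.** *Under Condition I, with probability tending to one,*
$$\widehat\Pi\big(\|\theta-\theta_0\|^2\le c\,nV(\widehat\pi)\mid X^n\big)\lesssim\frac{b^2}{nV(\widehat\pi)}.$$

*Proof.* On $\Omega'$, Lemma A.2(iv) gives $A(b)=o(1)$, so $R\le2$ on $[0,b]$. Consider the intervals $[j/b,(j+1)/b)$ contained in $[0,b]$. There are at most $b^2$ of them, and the expected number of $X_i$, $i\notin S$, in each is at least $c\sqrt n/b$. By Chebyshev's inequality, with probability tending to one, each contains at least half of its expected number.

Let $U=\sum_{i\notin S}(\theta_i^2\wedge b^2)\le\|\theta-\theta_0\|^2$. If $0\le X_i\le b$, then given $\kappa$ the event $\theta_i\ge zX_i+\sqrt z$ has probability at least $\bar F(1)/2$. On this event, $\theta_i^2\wedge b^2\ge(z+z^2X_i^2)/2$. The function $(z+z^2x^2)L_\kappa(x)$ varies by a bounded factor on each of the intervals. Hence the posterior mean of $U$ is at least a multiple of
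$$n\int\int_0^{b/2}(z+z^2x^2)\phi_\kappa(x)\,dx\,d\widehat\pi.$$

If $u\le1$, the inner integral is at least a multiple of $z$, and hence of $u$. If $1\le u\le b^2$, the range $x\le\sqrt u/2$ gives a multiple of $u$. If $u\ge b^2$, the integral is at least a multiple of $b^3/\sqrt u$. The posterior mean of $U$ is thus at least a multiple of $nV(\widehat\pi)$. By independence, its posterior variance is at most $b^2$ times its mean. Chebyshev's inequality completes the proof. ∎

In the last two lemmas $b^2\asymp\log n$, and constants may depend on $\delta$.

**Lemma A.5.** *Assume Condition II. Let $\kappa_0=1/(1+(v\vee1))$, $z_0=1-\kappa_0$ and $M=b^{17}$. There is $\theta_0\in\ell_0[p]$ such that, with probability tending to one,*
$$\zeta:=\int_{\kappa>1/M}z\,d\widehat\pi\gtrsim b^{-35}q^{z_0}\qquad\text{and}\qquad V(\widehat\pi)\gtrsim b^{-41}q^{z_0}.$$

*Proof.* For $u\le M$ we have $u\wedge(b^3/\sqrt u)\ge b^{-6}z$, so the first bound implies the second.

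Let $p_2=\lfloor p/2\rfloor$, and define $a$, $T>0$ and $W$ by
$$a=\frac{p_2}{nM}=e^{-T^2/2},\qquad W(x)=ae^{x^2/2}.$$
Then $T\asymp b$ and $na\gtrsim b^{27}$. The vector $\theta_0$ has $p_2$ entries equal to $M$ and $p_1$ entries equal to $T-1$, where $p_1\le p/2$ is chosen in Step 2. Its other entries are zero.

We call the observations with mean $M$ *far*, and write $\sum'$ for sums over all other observations. On $\Omega$, the far observations equal $M+O(b)$ and the others are $O(b)$. Inequality (5) at $\kappa=1/(1+\log n)$ therefore gives
$${\sum}'\frac{e^{X_i^2/2}}{R(X_i)}\lesssim nb. \tag{8}$$

*Step 1: the wide component.* Work on $\Omega$, and let $\kappa\le1/M$ be a point of equality in (5). By (8), the far observations contribute at least $n(1-Cb\sqrt\kappa)$ to this equality. At $\kappa_*=M^{-2}$ they contribute at most $n$. Hence, with $y=\kappa M^2$, some far observation satisfies
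$$\sqrt y\,e^{-(y-1)X_i^2/(2M^2)}=\frac{L_\kappa(X_i)}{L_{\kappa_*}(X_i)}\ge1-Cb\sqrt\kappa\ge\frac12.$$
This confines $y$ to a fixed compact subset of $(0,\infty)$. Taking logarithms then gives $y-1-\log y\lesssim b/M$, so $y=1+O(b^{-8})$.

Let $w=\widehat\pi(\kappa\le1/M)$. By (5), $nw$ is the sum over all $i$ of the posterior probabilities of $\{\kappa\le1/M\}$. By (8), the observations that are not far contribute $O(nwb/M)$.

For a far observation, (5) gives $f_{\widehat\pi}(X_i)\ge\phi_{\kappa_*}(X_i)/n\gtrsim1/(nM)$. On the other hand, $\phi_\kappa(X_i)\le e^{-M/4}$ for $\kappa>1/M$. Thus
$$L_\kappa(X_i)/R(X_i)\le1/n\qquad\text{for far }X_i\text{ and }\kappa>1/M, \tag{9}$$
and each far observation contributes between $1-1/n$ and $1$. It follows that $w=(p_2/n)(1+O(b/M))$. Consequently, with $\gamma=Cb^{-8}$,
$$(1-\gamma)W\le\int_{\kappa\le1/M}L_\kappa\,d\widehat\pi\le(1+\gamma)W \tag{10}$$
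at every observation that is not far.

*Step 2: the choice of $p_1$.* For $\kappa\in[1/M,1/2]$, put $G_\kappa=L_\kappa/(1+W)$ and $H_\kappa=L_\kappa(T)=\sqrt\kappa\,a^{-z}$. With $d=(x^2-T^2)/2$,
$$\frac{G_\kappa(x)}{H_\kappa}=\frac{e^{zd}}{1+e^d}. \tag{11}$$
This ratio is at most $e^{d/2}$ for $d\le0$ and at most $e^{-\kappa d}$ for $d\ge0$. It is bounded away from zero for $0\le d\le4$. Its integral over $x>0$ therefore lies between $c/b$ and $C/\sqrt\kappa$. Since $W\phi=\phi(T)$,
$$D(\kappa):=1-\langle G_\kappa\rangle=\langle G_\kappa W\rangle=2\phi(T)\int_0^\infty G_\kappa(x)\,dx\gtrsim\frac{aH_\kappa}b=\frac{\sqrt\kappa\,a^\kappa}b. \tag{12}$$

Let $Y,Y'$ be independent, with density proportional to $G_\kappa$ on $(0,\infty)$. Let $k(x)=\phi(x-T+1)+\phi(x+T-1)$ be the density of $|T-1+\varepsilon_1|$, and set $\rho(\kappa)=\mathbb Ek(Y)$. Differentiation gives
$$\rho'(\kappa)=\tfrac14\,\mathbb E\big[(k(Y)-k(Y'))(Y'^2-Y^2)\big].$$
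The integrand is nonnegative if $Y,Y'\ge T-1$. It is at least $c/b$ if $Y\in[T,T+1/T]$ and $Y'\in[T+2/T,T+3/T]$. By (11), each of these two intervals has probability at least $c\sqrt\kappa/b$. Also by (11), $P(Y<T-1)\lesssim e^{-T/3}$, and $\mathbb EY^2$ is bounded by a power of $b$. The event $Y\wedge Y'<T-1$ thus contributes less than any negative power of $b$. We conclude that
$$\rho'(\kappa)\gtrsim\kappa/b^3,\qquad\sqrt\kappa/b\lesssim\rho(\kappa)\le1.$$

Let $\beta=1/(4+4\log n)$, $\kappa_1=\kappa_0-\beta$ and $\kappa_2=\kappa_0-2\beta$. Then $\kappa_2\ge\kappa_0/2\gtrsim b^{-2}$. Define
$$p_1=\Big\lfloor\frac{2n\phi(T)}{\rho(\kappa_1)}\Big\rfloor,\qquad r(\kappa)=\frac{p_1\rho(\kappa)}{2n\phi(T)}.$$
We have $na\lesssim p_1\lesssim nab^2=o(p)$. The relative rounding error in $p_1$ is $O(b^{-27})$, so the bound on $\rho'$ yields
$$r(\kappa_0)\ge1+cb^{-7},\qquad r(\kappa)\le1-cb^{-7}\quad\text{for }\kappa\in[1/M,\kappa_2]. \tag{13}$$

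*Step 3: sampling error.* Let $G_\kappa^\pm=L_\kappa/(1+(1\pm\gamma)W)$. Then $|G_\kappa^\pm-G_\kappa|\le2\gamma G_\kappa W/(1+W)$. By (12) and the definition of $r$,
$$\frac1n\,\mathbb E{\sum}'G_\kappa^\pm(X_i)=1+D(\kappa)\big[(1+O(\gamma))r(\kappa)-1+O(\gamma)\big]+O(q).$$
Here $\gamma=o(b^{-7})$. Also $q=o(b^{-7}D(\kappa))$, by (12), $\kappa\le1/2$ and $q\le n^{-\delta}$.

The summands are independent and bounded by $2H_\kappa$. By (11), $\langle G_\kappa^2\rangle\lesssim abH_\kappa^2$, so their variances sum to at most $C(nab+p_1)H_\kappa^2\lesssim nab^2H_\kappa^2$. By Bernstein's inequality, outside an event of probability $n^{-4}$, the sum differs from its mean by at most
$$CH_\kappa b^2\sqrt{na}\lesssim b^{-10}nD(\kappa).$$
By (11), $\sup_x|\partial_\kappa G_\kappa^\pm(x)|/H_\kappa$ is bounded by a power of $b$. A grid of mesh $n^{-3}$ therefore makes this estimate uniform in $\kappa\in[1/M,1/2]$. In view of (12) and (13), with probability tending to one,
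$$\frac1n{\sum}'G_\kappa^-(X_i)\le1-cb^{-17}a^{1/2}\quad\text{for all }\kappa\in[1/M,\kappa_2], \tag{14}$$
$$\frac1n{\sum}'G_{\kappa_0}^+(X_i)\ge1+cb^{-9}a^{\kappa_0}. \tag{15}$$

*Step 4: conclusion.* Assume that $\Omega$, (14) and (15) hold. Suppose, for a contradiction, that $\zeta\le b^{-18}a^{z_0}$. Since $L_\kappa\ge1-z$, (10) gives
$$R\ge(1-w-\zeta)\big(1+(1-\gamma)W\big)$$
at the observations that are not far. By (9) and (14), for $\kappa\in(1/M,\kappa_2]$,
$$\frac1n\sum_{i=1}^n\frac{L_\kappa(X_i)}{R(X_i)}\le\frac{1-cb^{-17}a^{1/2}}{1-w-\zeta}+\frac1n<1.$$
Here we used $w\lesssim q$ and $z_0\ge1/2$. By (5), $\widehat\pi$ has no mass on $(1/M,\kappa_2]$.

For $\kappa>\kappa_2$ and $|x|\lesssim b$, we have $z\le z_0+2\beta$ and hence
$$L_\kappa(x)\le1+\tfrac12zx^2e^{zx^2/2}\le1+Czb^2e^{z_0x^2/2}.$$
Thus $R(x)\le1+(1+\gamma)W(x)+C\zeta b^2e^{z_0x^2/2}$ at the observations that are not far. At these points it follows that
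$$G_{\kappa_0}^+(x)-\frac{L_{\kappa_0}(x)}{R(x)}\le\frac{C\zeta b^2e^{z_0x^2}}{(1+W(x))R(x)}\le C\zeta b^2a^{1-2z_0}\,\frac{e^{x^2/2}}{R(x)},$$
where the last step uses $W^{2z_0-1}\le1+W$. Summing, and applying (5), (8) and (15), gives
$$b^{-9}a^{\kappa_0}\lesssim\zeta b^3a^{1-2z_0}.$$
This means $\zeta\gtrsim b^{-12}a^{z_0}$, which is a contradiction. Hence $\zeta>b^{-18}a^{z_0}\gtrsim b^{-35}q^{z_0}$. ∎

**Lemma A.6.** *Assume Condition II and $v=o(\log n)$, so that $\omega:=(b/\sqrt{1+v})\wedge\sqrt{\log b}\to\infty$. Let $\theta_0$ have $p$ entries equal to $\lambda+2$ and all others zero. Then $V(\widehat\pi)>\omega qb^2$ with probability tending to one.*

*Proof.* For all $u\ge0$ and $|x|\lesssim b$,
$$L_\kappa(x)-1\le C\Big(u\wedge\frac{b^3}{\sqrt u}\Big)\frac{e^{x^2/2}}{(1+|x|)^3}.$$
For $u\le1$, this follows from $L_\kappa(x)-1\le ux^2e^{x^2/4}$. For $u\ge1$, note that $\sqrt\kappa\,e^{-\kappa x^2/2}$ is bounded both by $Cu(1+|x|)^{-3}$ and by $u^{-1/2}$.

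Suppose that $\Omega$ holds and $V(\widehat\pi)\le\omega qb^2$. Then $R\le1+Q$ at all observations, where
$$Q(x)=\frac{C\omega qb^2e^{x^2/2}}{(1+|x|)^3}.$$
The value $\kappa=\omega^2/b^2$ is admissible. By (5), it suffices to prove that $\sum_iL_\kappa(X_i)/(1+Q(X_i))>n$ with probability tending to one.

With probability tending to one, at least $p/2$ of the observations with $i\in S$ lie in $[\lambda+1,\lambda+3]$. On this interval $Q\ge1$, and
$$\frac{L_\kappa(x)}{1+Q(x)}\gtrsim\frac{b\sqrt\kappa\,e^{-\kappa x^2/2}}{\omega q}\gtrsim\frac{e^{-\omega^2}}q.$$
The nonzero means thus contribute at least $cne^{-\omega^2}$.

For $|x|\le\lambda-1$ we have $Q(x)\lesssim e^{-b}$. The sum $\sum_{i\notin S}L_\kappa(X_i)\mathbf 1_{\{|X_i|\le\lambda-1\}}$ has variance at most $ne^{\lambda^2/2}=n^2/p$. Its mean is
$$n_0\big(1-\bar F(\sqrt\kappa(\lambda-1))\big)\ge n\big(1-q-Ce^{-\omega^2}/\omega\big).$$
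Because $e^{-\omega^2}\ge1/b$, each of $q$, $e^{-b}$ and $p^{-1/2}$ is $o(e^{-\omega^2})$. The zero means therefore contribute at least $n(1-o_P(e^{-\omega^2}))$. The total exceeds $n$ with probability tending to one. ∎
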